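# Union of Intersections (UoI): A Corrected Guarantee with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse model can be interpreted only if its features and their coefficients can be trusted. Bouchard et al. support the Union of Intersections (UoI) method with a theorem that controls false positives, false negatives and estimation error. We show that this theorem is false as printed: with the prescribed randomization, a coefficient of any size can be missed on every data set. We then correct two tuning choices and, under explicit side conditions, prove all three parts with their original thresholds, probability bounds and rate. Selection follows from the optimality conditions of the Lasso, and estimation follows from two uses of the triangle inequality. The only substantial outside result used is Bernstein's inequality.

## 1 Introduction

Scientists who fit a sparse model want to know which features matter (model selection) and how much they matter (model estimation). UoI [3] answers these questions in turn. It builds candidate supports from features that survive perturbation, as in BoLasso [1]. It then averages the least squares fits that do best on held-out data.

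Theorem 1 of [3] analyzes the version of UoI whose candidates come from stability selection [5]. Its selection part is imported from Theorem 2 of [5], which rests in turn on the bounds of Zhang and Huang [9] for the size and bias of the Lasso model. Its estimation part uses bias–variance calculations to locate the penalty that validation chooses. We know of no other argument for the theorem.

The printed statement cannot be proved, because it has a counterexample (Proposition 1). In this paper, we give a short proof of a corrected statement. We never bound the size of a Lasso model or identify the chosen penalty, and we use no result from [3], [5] or [9]. Every departure from the printed hypotheses is listed after Theorem 1.

Several ingredients are known. Excluding a noise variable through a favorable draw of the weights is the idea of Meinshausen and Bühlmann [5]. The cone inequality is standard in Lasso theory [2]. The passage from sparse vectors to all vectors is Oliveira's transfer principle [6, Lemma 5.1], based on Maurey's sampling method; we include its proof. That a large enough ratio of penalties excludes noise variables is familiar from the weighted irrepresentable condition [8, Section 6.5].

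## 2 Union of Intersections with Stability Selection

**The Model.** Let $(\xi_i,\varepsilon_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be i.i.d., with $\mathbb E\xi_{ij}^2=1$ and $\varepsilon_i\sim N(0,\sigma^2)$. Standardize the columns by setting $X_{ij}=\xi_{ij}/r_j$, where $r_j^2=n^{-1}\sum_i\xi_{ij}^2$. Then $G=X^TX/n$ has unit diagonal. We observe $X$ and
$$Y=X\beta+\varepsilon .$$
The support $S$ of $\beta$ has fixed size $s$, and $N$ is its complement. For a set $I$ of rows, put $L_I(b)=|I|^{-1}\|Y_I-X_Ib\|^2$. Unmarked norms are Euclidean.

**Stability Selection.** Fix a *weakness* $\alpha\in(0,1)$ and a probability $p_w\in(0,1)$. Following [5], draw a uniform set $I$ of $\lfloor n/2\rfloor$ rows. Independently, draw i.i.d. weights $W_j$, equal to $\alpha$ with probability $p_w$ and to $1$ otherwise. The randomized Lasso is any
$$b\in\operatorname*{argmin}_{v\in\mathbb R^p}\ L_I(v)+\lambda\sum_j|v_j|/W_j .\tag{1}$$
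Let $\hat\Pi_k^\lambda$ be the probability over $(I,W)$ that $b_k\ne0$. The stable set is $\hat S_\lambda=\{k:\hat\Pi^\lambda_k\ge\pi_{thr}\}$.

**The Algorithm.** The input includes a finite grid $\Lambda$ of penalties and a number $B_2$ of resamples.

1. *Model selection.* Compute $\hat S_\lambda$ for every $\lambda\in\Lambda$.
2. *Model estimation.* For $\ell=1,\dots,B_2$, independently draw disjoint random sets $T$ and $E$ of $n_1$ and $n_2$ rows. For each $\lambda$, minimize $L_T$ over vectors supported on $\hat S_\lambda$. Let $\hat\beta^\ell$ be the fit with the smallest $L_E$.
3. Return $\hat\beta=B_2^{-1}\sum_\ell\hat\beta^\ell$ and its support $\hat S^{UoI}$.

## 3 Results

We first give the assumptions and the corrected theorem. We then show why the two tuning choices need correction. All proofs are in the Appendix.

### 3.1 Assumptions

We keep the numbering of [3]. The first two assumptions concern the distribution of a row, the third concerns the design, and the fourth concerns the split.

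- **(A1)** $\mathbb E\exp(\gamma\xi_{ij}^2)\le\Gamma$ for all $j$, where $\gamma,\Gamma>0$ do not depend on $n$.
- **(A2)** $\mathbb E(\varepsilon_i\mid\xi_i)=0$ and $\operatorname{Var}(\varepsilon_i\mid\xi_i)=\sigma^2$.
- **(A3)** There are constants $C>1$ and $\kappa\ge9$, and numbers $c,\bar c>0$, with
$$\bar c/c^{3/2}<\sqrt C/\kappa .$$
Put $m=Cs^2$. Let $\mathcal A$ be the event that every principal submatrix of $G$ of order at most $m$ has its eigenvalues in $[c,\bar c]$. Then $p_s=\Pr(\mathcal A)\to1$.
- **(A4)** $n_1=c_1n$ and $n_2=c_2n$, with constants $c_1,c_2\ge10^{-8}$.

Here $c$ and $\bar c$ are the $c_{min}(m)$ and $c_{max}(m)$ of [3]. Let $t=t_n$ satisfy
$$t\to\infty,\qquad p\le t^3,\qquad\log t=o(n),\tag{2}$$
and set
$$\lambda_{min}=2\sigma(\sqrt{2C}s+1)\sqrt{\frac{\log t}{n}},\qquad S_{small;\lambda}=\{k:|\beta_k|\le0.3(Cs)^{3/2}\lambda\}.$$
The choice in [3] is $t=p\wedge a_n$, where $a_n\to\infty$. The choice $t=p\vee a_n$ is also allowed, and it covers fixed $p$.

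### 3.2 Model Selection and Estimation: Control of False Positives, False Negatives, and Error

**Theorem 1.** *Assume (A1)–(A4), (2) and $s\ge7$. Fix $\nu\in((7/\kappa)^2,1/\sqrt2)$ and let*
$$\alpha^2=\nu c/s,\qquad\delta=\tfrac12p_w(1-p_w)^s .$$
*Fix $\pi_{thr}\in[1-\delta,1)$. The following hold for all large $n$, uniformly in $\beta$, $\Lambda$ and $B_2$.*

**(a) Model selection.** *There is an event $\Omega_1$ with $\Pr(\Omega_1)\ge p_s(1-5/t)$ on which, for every $\lambda\ge\lambda_{min}$,*
$$N\cap\hat S_\lambda=\emptyset,\qquad S\setminus S_{small;\lambda}\subseteq\hat S_\lambda .$$

**(b) Model estimation.** *Suppose $\lambda_{min}\le\min\Lambda\le90\lambda_{min}$, and put $p_W=p_s^2(1-5/t)$. There is an event $\Omega$ with $\Pr(\Omega)\ge\min\{1-(1-p_W)^{B_2},\,p_W^{B_2}\}$ on which*
$$N\cap\hat S^{UoI}=\emptyset,\qquad S\setminus S_{small;\lambda_{min}}\subseteq\hat S^{UoI}.$$

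**(c) Estimation accuracy.** *On the event $\Omega$ of (b), with $C_1$ depending only on $C$ and $s$,*
$$\frac1n\|X(\hat\beta-\beta)\|^2\le C_1\sigma^2\frac{\log t}{n}.$$

For $t=p\wedge a_n$ we have $\log t\le\log p$, so these are the conclusions of [3, Theorem 1].

**Comments.** The hypotheses differ from the printed ones as follows.

- **Two corrections.** The printed weakness is $\alpha_0=\sqrt{\nu c/m}$; we replace $m$ by $s$ in the denominator. The printed grid is arbitrary; ours starts at or a little above $\lambda_{min}$.
- **Two apparent misprints.** The printed (A3) has $\sqrt C\kappa$, which gives no effective bound because $\kappa$ may be arbitrarily large. We use $\sqrt C/\kappa$, as in [5]. Also, [3] combines unit-norm columns with noise variance $\sigma^2$. On that scale even least squares on $S$ has squared error $\sigma^2\chi^2_s$ for independent noise, so we use squared norms averaged over rows.
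- **Side conditions.** We add (2), large $n$, uniform constants in (A1), and the bound $10^{-8}$ in (A4). We do not claim that these are sharp.
- **Resampling.** As in the calculations of [3], validation uses squared error and rows are not repeated. Appendix A.6 treats sampling with replacement.

### 3.3 The Printed Weakness Loses Large Coefficients

With weakness $\alpha_0$, a relevant variable can cost more than a large group of noise variables that reproduces it exactly. Assumption (A3) does not rule out such a group.

**Proposition 1.** *There is a model satisfying (A1)–(A4), (2) and the hypotheses printed in [3], with $\beta_1=1$ and $\lambda_{min}\to0$, that has the following property. With weakness $\alpha_0$, any fixed $\pi_{thr}>1-p_w$ and large $n$, we have $1\notin\hat S_\lambda$ for every data set and every $\lambda>0$. Parts (a), (b) and (c) all fail in this model.*

The same example refutes Lemma 1 of [3], which is that paper's restatement of Theorem 2 of [5]. The printed weakness can be kept if more is assumed about the design.

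**Corollary 1.** *In Theorem 1, replace $\alpha$ by $\alpha_0$. Both statements excluding false positives remain true.*

*Suppose also that $\min\Lambda=\lambda_{min}$ and that, on $\mathcal A$, the lower eigenvalue bound $c$ holds up to order $1+\lceil45s/(c\alpha_0^2)\rceil$. Then (a) and (c) hold in full. Part (b) holds with $1/6+\sqrt s/80$ in place of $0.3$, and so holds unchanged for $s\le113$.*

### 3.4 Validation Does Not Reject Small Penalties

Some upper bound on $\min\Lambda$ is needed, since a grid of very large penalties selects nothing. The lower bound cannot be dropped either, in line with the tendency of validation to overfit [7].

**Proposition 2.** *There is a model satisfying the other hypotheses of Theorem 1 in which, with $\Lambda=\{n^{-2},\lambda_{min}\}$ and $B_2=1$, every noise variable is selected with probability tending to one.*

## 4 Discussion

The weakness balances the two kinds of selection error. A penalty ratio of order $\sqrt{s/c}$ already excludes noise variables. A much larger ratio lets groups of noise variables replace relevant ones.

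Once every candidate support lies inside $S$, estimation is an $s$-dimensional problem. Any fit that wins validation is then accurate, even though the candidates were built from the same data. Averaging preserves this accuracy, so a large coefficient cannot be lost through cancellation. Our analysis, like that of [3], does not cover the BoLasso version of UoI.

## A Additional Material

Section A.1 derives Theorem 1 from three lemmas, which are proved in Sections A.2–A.4. Section A.5 gives the counterexamples, and Section A.6 treats variants. The last two sections are not needed for Theorem 1.

### A.1 Proof of Theorem 1

Since $G$ has unit diagonal, $c\le1\le\bar c$. Assumption (A3) and the range of $\nu$ then give
$$C>81,\qquad m>3969,\qquad\bar c/c<\sqrt C/9,\qquad C\nu c^3>49,\qquad\alpha<1/3 .\tag{3}$$
Put $G^I=X_I^TX_I/|I|$ and $z^I=X_I^T\varepsilon_I/|I|$. Call a set of rows $I$ *good* if
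$$\max_{j,k}|G^I_{jk}-G_{jk}|\le\frac cm\qquad\text{and}\qquad\|z^I\|_\infty\le3\sigma\sqrt{\frac{\log t}{|I|}}.\tag{4}$$
The first lemma says that most sets are good. The other two are deterministic.

**Lemma 1 (Resampling).** *Uniformly over fixed sets $I$ with $|I|\ge10^{-8}n$, the probability that $I$ is not good is $o(1/t)$.*

**Lemma 2 (Selection).** *Suppose $\mathcal A$ holds, $I$ is good, $|I|\ge4n/9$ and $\lambda\ge\lambda_{min}$. Let $b$ solve (1) for weights $W\in(0,1]^p$ with $w:=\min_{j\in S}W_j\ge\alpha$. Then:*

*(i) $\|b-\beta\|\le0.1\sqrt C\,s\lambda$.*

*(ii) If $w=1$ and $W_k\le\alpha$, then $b_k=0$.*

**Lemma 3 (Estimation).** *Suppose $\mathcal A$ holds, $I$ is good and $|I|\ge10^{-8}n$. Put $\rho=(\sqrt C/8)^{1/2}>1$. If $b$ and $b'$ are supported on $S$ and $L_I(b)\le L_I(b')$, then*
$$\|b-\beta\|\le\rho\|b'-\beta\|+1000\lambda_{min}.$$

**Part (a).** Take $n\ge9$, so that $\lfloor n/2\rfloor\ge4n/9$. Let $f$ be the fraction of half-samples that are not good, and put
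$$\Omega_1=\mathcal A\cap\{f\le1-\pi_{thr}\}.$$
Lemma 1 and Markov's inequality give $\Pr(\Omega_1)\ge p_s-o(1/t)$. For large $n$ this is at least $p_s(1-5/t)$.

Work on $\Omega_1$, where $f\le\delta<1/2$, and let $\lambda\ge\lambda_{min}$. For $k\in N$, the weights equal $1$ on $S$ and $\alpha$ at $k$ with probability $2\delta$, independently of $I$. By Lemma 2(ii),
$$\hat\Pi_k^\lambda\le1-2\delta(1-f)<1-\delta\le\pi_{thr}.$$
If instead $|\beta_k|>0.1\sqrt Cs\lambda$, Lemma 2(i) shows that every good half-sample selects $k$, whatever the weights. So $\hat\Pi^\lambda_k\ge1-f\ge\pi_{thr}$. Hence
$$\{k:|\beta_k|>0.1\sqrt Cs\lambda\}\subseteq\hat S_\lambda\subseteq S,\tag{5}$$
which implies (a).

**Parts (b) and (c).** Let $\Omega$ be the event that $\Omega_1$ holds and all $2B_2$ training and validation sets are good. Let $q$ be the probability, given the data, that both sets of one split are good. The splits are independent given the data, so Jensen's inequality and Lemma 1 give, for large $n$,
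$$\Pr(\Omega)=\mathbb E\big[(\mathbf 1_{\Omega_1}q)^{B_2}\big]\ge\big(\mathbb E[\mathbf 1_{\Omega_1}q]\big)^{B_2}\ge\big(p_s-o(1/t)\big)^{B_2}\ge p_W^{B_2}.$$

Work on $\Omega$. By (5), every fit is supported on $S$, and therefore so is $\hat\beta$. Let $\lambda_0=\min\Lambda$, and let $b^\circ$ equal $\beta$ on $\hat S_{\lambda_0}$ and zero elsewhere. By (5),
$$\|b^\circ-\beta\|\le D:=0.1\sqrt Cs^{3/2}\lambda_0\le Cs^{3/2}\lambda_{min}.$$
In each split, the fit on $\hat S_{\lambda_0}$ has training loss at most that of $b^\circ$. The winner $\hat\beta^\ell$ has validation loss at most that of this fit. Applying Lemma 3 to $T$ and then to $E$, and using $Cs^{3/2}>1500$, we get
$$\|\hat\beta^\ell-\beta\|\le\frac{\sqrt C}{8}\,(D+2000\lambda_{min})\le\frac7{24}(Cs)^{3/2}\lambda_{min}.\tag{6}$$
By convexity, $\hat\beta$ obeys the same bound. Since $7/24<0.3$, it is nonzero at every $k\notin S_{small;\lambda_{min}}$, which proves (b).

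Finally, $\hat\beta-\beta$ is supported on $S$, so $n^{-1}\|X(\hat\beta-\beta)\|^2\le\bar c\,\|\hat\beta-\beta\|^2$. Together with $\bar c<\sqrt C/9$, this proves (c). ∎

### A.2 Proof of Lemma 1

We use Bernstein's inequality [4, Section 2.8] in the following form. Suppose $\operatorname{Var}U\le v$ and $\mathbb Ee^{\gamma'|U|}\le\Gamma'$, where $v,\gamma',\Gamma'>0$. Then the mean $\bar U$ of $n'$ independent copies of $U$ satisfies
$$\Pr(|\bar U-\mathbb EU|>u)\le2\exp\Big(-\frac{n'u^2}{2v+\theta u}\Big),$$
with $\theta$ depending only on $v,\gamma',\Gamma'$. By (A1) and $2|xy|\le x^2+y^2$, this applies with uniform constants to $U=\xi_{ij}\xi_{ik}$ and to $U=\xi_{ij}\varepsilon_i/\sigma$.

Put $\tau=1/(Cm)$. Outside an event of probability $4p^2e^{-\theta'n}=o(1/t)$, where $\theta'>0$ is a constant, every average of $\xi_{ij}\xi_{ik}$ over $I$ or over all rows is within $\tau$ of its mean. Then $r_j^2\ge1-\tau$, and
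$$|G^I_{jk}-G_{jk}|\le2\tau/(1-\tau)\le c/m .$$

By (A2), $\xi_{ij}\varepsilon_i/\sigma$ has mean $0$ and variance $1$. Take $u=2.9\sqrt{\log t/|I|}$, which tends to zero. Outside an event of probability $2p\,t^{-4.205+o(1)}=o(1/t)$, we have $|z_j^I|\le\sigma u/r_j$ for all $j$. Since $2.9/\sqrt{1-\tau}<3$, this gives (4). ∎

### A.3 Proof of Lemma 2

**From sparse vectors to all vectors.** Put $d=\lfloor m\rfloor$. We claim that every $h\in\mathbb R^p$ satisfies
$$h^TG^Ih\ge c\|h\|^2-\frac{\|h\|_1^2}{d-1}.\tag{7}$$
For $h\ne0$, let $V$ be the sum of $d$ independent vectors, each equal to $\|h\|_1\operatorname{sgn}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Each summand has mean $h$, and $V$ has at most $d$ nonzero entries. So on $\mathcal A$,
$$0\le\mathbb E_V\,V^T(G-c\,\mathrm{Id})V=d(d-1)\,h^T(G-c\,\mathrm{Id})h+d(1-c)\|h\|_1^2 .$$
By (4), replacing $G$ by $G^I$ changes $h^TGh$ by at most $c\|h\|_1^2/(d-1)$. This proves (7).

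**The error bound.** Put $h=b-\beta$, $Q=h^TG^Ih$ and $\mu=\lambda/2$. Since $\sqrt{2m}+1>90$, condition (4) gives
$$\|z^I\|_\infty\le4.5\sigma\sqrt{\log t/n}\le0.05\mu .$$
The optimality conditions for (1) are
$$z_j^I-(G^Ih)_j=\mu g_j/W_j,\qquad|g_j|\le1,\qquad g_jb_j=|b_j| .\tag{8}$$
Multiply by $h_j$ and sum over $j$. Since $h_j=b_j$ on $N$, we obtain
$$Q+0.95\mu\|h_N\|_1\le\frac{1.05\mu}{w}\|h_S\|_1\le\frac{1.05\mu\sqrt s}{w}\|h\| .\tag{9}$$
As $w\ge\alpha$ and $\alpha<1/3$, it follows that $\|h\|_1\le1.5\sqrt s\,\|h\|/\alpha$. By (3),
$$\frac{\|h\|_1^2}{d-1}\le\frac{2.3}{C\nu c}\|h\|^2\le0.05c\|h\|^2 .$$
So (7) gives $Q\ge0.95c\|h\|^2$. Combining this with (9) yields
$$\|h\|\le\frac{1.11\mu\sqrt s}{cw},\qquad\sqrt Q\le\frac{1.08\mu}{w}\sqrt{\frac sc}.\tag{10}$$

For (i), we use $w\ge\alpha$ and (3):
$$\|h\|\le0.555\,s\lambda/\sqrt{\nu c^3}\le0.1\sqrt Cs\lambda .$$

For (ii), Cauchy–Schwarz gives $|(G^Ih)_k|\le\sqrt{G^I_{kk}Q}$, and $G^I_{kk}\le1+1/m$. With $w=1$, (10) gives
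$$|z_k^I-(G^Ih)_k|\le1.14\mu\sqrt{s/c}<2^{1/4}\mu\sqrt{s/c}<\mu/\alpha\le\mu/W_k .$$
Thus $|g_k|<1$ in (8), and so $b_k=0$. ∎

### A.4 Proof of Lemma 3

Let $M$ be the $S\times S$ block of $G^I$. By (4), it differs from the same block of $G$ by at most $sc/m\le0.01c$ in operator norm. Its eigenvalues therefore lie in $[0.99c,1.01\bar c]$.

For $h$ supported on $S$, completing the square gives
$$L_I(\beta+h)=\|M^{1/2}h_S-M^{-1/2}z_S^I\|^2+\text{const}.$$
So $L_I(b)\le L_I(b')$ and the triangle inequality imply
$$\|M^{1/2}(b-\beta)_S\|\le\|M^{1/2}(b'-\beta)_S\|+2\|M^{-1/2}z^I_S\| .$$
Hence
$$\|b-\beta\|\le\sqrt{\frac{1.01\bar c}{0.99c}}\;\|b'-\beta\|+\frac{2\|z_S^I\|}{0.99c}.$$
The square root is at most $\rho$, by (3). By (4) and $c\sqrt{Cs}>9\sqrt7$, the last term is at most
$$\frac{6\cdot10^4}{0.99\cdot2\sqrt2\;c\sqrt{Cs}}\,\lambda_{min}\le1000\lambda_{min}.\qquad∎$$

### A.5 Proofs of Propositions 1 and 2

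**Proof of Proposition 1.** Let $K=4^{13}$. Let $H$ be the 13-fold Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Then $H$ is a symmetric sign matrix, $H^TH=K\,\mathrm{Id}$, and every row of $H$ sums to $\sqrt K$.

Take $s=7$, $p=7+Kn$, $a_n=t=n$, $\beta_1=\dots=\beta_7=1$, and independent noise. A row of the design begins with independent uniform signs $\xi_1,\dots,\xi_7$. The remaining coordinates form $n$ blocks of size $K$, each equal to $\xi_1$ times an independent uniform row of $H$. All entries are signs, so standardization changes nothing. In every row and for every block $J$,
$$\xi_1=K^{-1/2}\sum_{j\in J}\xi_j .\tag{11}$$

We check (A3) with $m=K/4$. The only nonzero off-diagonal second moments are $K^{-1/2}$, between variable $1$ and a block variable, and $K^{-1}$, between variables in different blocks. On any $m$ coordinates, these two parts have operator norms at most $\sqrt{m/K}=1/2$ and $m/K=1/4$. The population eigenvalues thus lie in $[1/4,7/4]$.

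By Bernstein's inequality and a union bound over entries, $\Pr(\mathcal A)\to1$ with $c=1/5$ and $\bar c=2$. Taking $\kappa=20$ and noting that $\sqrt C=2^{12}/7$, we have
$$\bar c/c^{3/2}<23<\sqrt C/\kappa<\sqrt C\kappa .$$
So both forms of (A3) hold. For every admissible $\nu$, we have $\alpha_0^2=\nu c/m<1/K$.

Suppose $W_1=\alpha_0$ and the weights in some block $J$ all equal $1$. If $b_1\ne0$, add $b_1/\sqrt K$ to each coordinate in $J$ and set $b_1$ to zero. By (11), no fitted value changes. The penalty falls by at least $\lambda|b_1|(1/\alpha_0-\sqrt K)>0$. Hence every minimizer has $b_1=0$, and
$$\hat\Pi^\lambda_1\le1-p_w+\big(1-(1-p_w)^K\big)^n\longrightarrow1-p_w .$$
This bound holds for all data and all $\lambda>0$. It holds with or without subsampling, and under either normalization of the columns.

Every interval $[1-\delta,1)$ contains thresholds above $1-p_w$. For any such threshold and large $n$, variable $1$ lies in no stable set, so $\hat\beta_1=0$. Since $\beta_1=1$ and $\lambda_{min}\to0$, parts (a) and (b) fail.

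Moreover, $n^{-1}\|X(\hat\beta-\beta)\|^2\ge1/5$ whenever $\mathcal A$ holds and there are no false positives. For $\min\Lambda=\lambda_{min}$, the first part of Corollary 1 shows that this event has probability tending to one. So (c) fails too. ∎

**Proof of Proposition 2.** Take $p=11$, $s=7$, $t=n$, independent uniform signs as covariates, and independent noise. Then (A3) holds with $c=1/2$, $\bar c=2$ and $C$ large. Let $\beta_j=\lambda_{min}/4$ on $S$. For each row set $I$ drawn by the algorithm, $G^I\to\mathrm{Id}$ in probability and $z^I=O_P(n^{-1/2})=o_P(\lambda_{min})$.

At $\lambda_{min}$, (8) shows that the Lasso solution is zero with probability tending to one. At $\lambda=n^{-2}$, it is within $O_P(n^{-2})$ of the least squares solution, whose coordinates are conditionally Gaussian with variances of order $1/n$. So it has full support with probability tending to one. By Markov's inequality, the two stable sets are respectively empty and full with probability tending to one.

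For the zero fit, $L_E(0)-L_E(\beta)=(7/16+o_P(1))\lambda_{min}^2$, which is of order $(\log n)/n$. For the full fit, the corresponding difference is $O_P(1/n)$. The full fit therefore wins with probability tending to one, and its coordinates are almost surely nonzero. ∎

### A.6 Variants

**Proof of Corollary 1.** Since $\alpha_0\le\alpha$, Lemma 2(ii) applies as stated. The argument excluding false positives is therefore unchanged.

Under the extra hypothesis, take $d=1+\lceil45s/(c\alpha_0^2)\rceil$ and replace $c/m$ by $c/d$ in (4). Here $d\ge m$, and $d$ is bounded in $n$, so Lemmas 1 and 3 remain valid. Inequality (9) gives $\|h\|_1\le1.5\sqrt s\|h\|/\alpha_0$. Then (7), with the new $d$, again gives $Q\ge0.95c\|h\|^2$, and (10) follows.

The bound in Lemma 2(i) is thus multiplied by $\alpha/\alpha_0=\sqrt{Cs}$. It becomes $0.1Cs^{3/2}\lambda$, which suffices for (a). In (6) we now have $D=0.1Cs^2\lambda_{min}$, so
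$$\|\hat\beta-\beta\|\le\Big(\frac16+\frac{\sqrt s}{80}\Big)(Cs)^{3/2}\lambda_{min}.$$
This gives (b) and (c). ∎

**Random Weights without Subsampling.** Suppose (1) uses all rows and the noise is independent of the design. The first condition in (4) is then automatic. Given $X$, the second fails with probability at most $2pt^{-9/2}\le2/t$, by the Gaussian tail bound. Lemma 2 then proves part (a) for every $n$, without (A1).

**Training and Validation with Replacement.** Suppose $T$ and $E$ are drawn with replacement from pools of at least $n_1$ and $n_2$ rows, with the pools chosen independently of the data. Theorem 1 still holds if $t$ grows at most polynomially in $n$ and $c_1,c_2\ge4\cdot10^{-8}$.

Indeed, Lemma 3 uses (4) only on $S$. Let $U$ be one of the finitely many products in Section A.2 with indices in $S$. For any positive integer $R$ and small enough $\gamma'$, the variables $U^2$ and $e^{\gamma'|U|}$ have bounded moments of order $2R$. By Markov's inequality, their pool averages lie within $0.01$ of their means except with probability $O(n^{-R})$. This is $o(1/t)$ for large $R$.

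Bernstein's inequality then applies conditionally on the data and compares each resample with its pool, with $v=1.01$ for the noise products. The pools themselves are good by Lemma 1. So (4) holds on $S$ with both tolerances doubled, except with probability $o(1/t)$. The proof of Lemma 3 is unaffected, since $2s/m<0.01$ and the stronger bound on $c_1,c_2$ offsets the doubled noise.
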